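# Rayleigh Mixtures and Simulation from Monotone Tails of the Multivariate Normal Distribution

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $\boldsymbol Y\sim\mathsf N(\boldsymbol 0,\Sigma)$, with $\Sigma\in\mathbb R^{d\times d}$ positive definite. Our task is to simulate $\boldsymbol Y$ given $\boldsymbol a\le\boldsymbol Y\le\boldsymbol b$, where $\boldsymbol a<\boldsymbol b$ componentwise, $\boldsymbol a$ is finite, and components of $\boldsymbol b$ may be infinite. The case of interest is a region in the tail, as met in Bayesian regression and rare-event simulation.

For $d=1$, Botev and L'Ecuyer [5] found that Marsaglia's Rayleigh proposal [13] usually gives the fastest tail generator. For $d>1$ they turned to exponential proposals, and the Rayleigh law plays no further part in their work. We ask whether it should. *When is a correlated normal tail made of independent Rayleigh variables, and what does this structure give for simulation?*

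The answers involve a single condition. Write $Q=\Sigma^{-1}=Q^+-Q^-$, where $Q^+$ and $Q^-$ are the entrywise positive and negative parts. We call the region a *monotone tail* if

$$Q\boldsymbol a\ \ge\ 2Q^-(\boldsymbol b-\boldsymbol a),\qquad\text{with }0\cdot\infty=0. \tag{1}$$

For $\boldsymbol b=\boldsymbol\infty$, this says that $Q$ has no negative entry and that Savage's condition [17] holds in the weak form $Q\boldsymbol a\ge\boldsymbol 0$. For an arbitrary $\Sigma$, it holds once a box of fixed finite size has moved far enough along a ray $\boldsymbol a=\gamma\Sigma\boldsymbol c$ with $\boldsymbol c>\boldsymbol 0$.

We prove three results.

1. *Characterization of Rayleigh mixtures.* For $\boldsymbol b=\boldsymbol\infty$, the overshoot $\boldsymbol Y-\boldsymbol a$ is a scale mixture of independent Rayleigh variables if and only if (1) holds.
2. *A Rayleigh sampler with a universal spectral gap.* The mixture gives a Markov chain that redraws all coordinates independently, given auxiliary variables, and has no tuning parameter. On every monotone tail its spectral gap is at least $1/9$, whatever the dimension, the condition number, and the depth. When $\boldsymbol b=\boldsymbol\infty$, the gap is also at most $0.153$.
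3. *A universal rate for coordinatewise simulation.* On a monotone tail, each update of the random-scan Gibbs sampler is a univariate tail draw. We show that it multiplies the relative entropy by at most $1-2/(9d)$. From an explicit start, $\mathcal O(d\ln(d/\epsilon))$ updates therefore give total variation error $\epsilon$. By truncation, the same count suffices for $\boldsymbol b=\boldsymbol\infty$ and any $\Sigma$ when $\boldsymbol a=\gamma\Sigma\boldsymbol c$, $\boldsymbol c>\boldsymbol 0$, and $\gamma^2\ge4\ln(2d/\epsilon)\max_i\sum_jQ^-_{ij}/(c_ic_j)$.

The identity behind the mixture is not ours. Sabot, Tarrès, and Zeng [15] discovered it while studying reinforced random walks. It was extended in [11, 16], and Letac and Wesołowski [11] related it to normal orthant probabilities. The "if" half of our first result is a reinterpretation of that identity. To our knowledge, the converse, the sampler, and the two convergence rates are new.

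The closest convergence result is that of Ascolani, Lavenant, and Zanella [2]. For a normal density it gives the entropy factor $1-\lambda_{\min}/d$, where $\lambda_{\min}$ is the smallest eigenvalue of $Q$ rescaled to unit diagonal. This can be arbitrarily weak on monotone tails. For example, $Q=\delta\mathrm I+(1-\delta)\boldsymbol 1\boldsymbol 1^\top$, with $0<\delta<1$ and $d\ge2$, has $\lambda_{\min}=\delta$ and satisfies (1) for every $\boldsymbol a\ge\boldsymbol 0$.

The rejection methods of [4, 5] deliver exact independent draws, which Markov chains do not. However, their efficiency theorems fix $d$ and $\Sigma$ and let the depth grow. Our rates hold uniformly over all instances of (1).

## 2 The Tail as a Rayleigh Mixture

### 2.1 Preliminaries and Notation

Put $\boldsymbol\eta=Q\boldsymbol a$ and $\boldsymbol w=\boldsymbol b-\boldsymbol a$. The overshoot $\boldsymbol X=\boldsymbol Y-\boldsymbol a$ has conditional density

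$$\pi(\boldsymbol x)\propto e^{-V(\boldsymbol x)},\qquad V(\boldsymbol x)=\boldsymbol\eta^\top\boldsymbol x+\tfrac12\boldsymbol x^\top Q\boldsymbol x,\qquad\boldsymbol 0\le\boldsymbol x\le\boldsymbol w.$$

Under (1) we have $\boldsymbol\eta\ge\boldsymbol 0$ and, throughout this box,

$$\partial_iV(\boldsymbol x)=\eta_i+(Q^+\boldsymbol x)_i-(Q^-\boldsymbol x)_i\ \ge\ (Q^+\boldsymbol x)_i+(Q^-\boldsymbol w)_i. \tag{2}$$

Thus $\pi$ decreases in every coordinate, which explains the name.

Let $\ell_i(\boldsymbol x)=\eta_i+\sum_{j\ne i}Q_{ij}x_j$. Given the other coordinates, $X_i$ is an affine function of a standard normal truncated to an interval with left endpoint $\ell_i(\boldsymbol x)/\sqrt{Q_{ii}}$. By (2), this endpoint is nonnegative on a monotone tail.

A standard Rayleigh variable has density $xe^{-x^2/2}$ for $x>0$. We write $\phi$ for the standard normal density, $\preceq$ for the positive semidefinite order, and $D(\mu\|\pi)$ for relative entropy.

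### 2.2 Decoupling the Coordinates

For $x>0$ and $\ell\ge0$, define the reciprocal inverse Gaussian density

$$p(\tau;x,\ell)=\frac{x}{\sqrt{2\pi\tau}}\exp\left(-\frac{(\tau x-\ell)^2}{2\tau}\right),\qquad\tau>0.$$

The substitution $z=(\tau x-\ell)/\sqrt\tau$ turns it into $\phi(z)\big(1+z/\sqrt{z^2+4\ell x}\big)$, so it integrates to one. The substitution also gives the generator of [14]. Draw $Z\sim\mathsf N(0,1)$, put $r=\sqrt{Z^2+4\ell x}$, change the sign of $Z$ with probability $(1-Z/r)/2$, and return $\tau=(Z+r)^2/(4x^2)$.

Algorithm 1 uses one such variate per coordinate. It resembles a Cholesky factorization with random pivots, except that the rank-one updates are added rather than subtracted.

**Algorithm 1: Simulation of the scales $\boldsymbol S$ given $\boldsymbol x>\boldsymbol 0$, for $\boldsymbol\eta\ge\boldsymbol 0$**

> $C\leftarrow Q^+$ and $\boldsymbol h\leftarrow\boldsymbol\eta$
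>
> **for** $k=1,\dots,d$ **do**
>
> $\qquad\ell\leftarrow h_k+\sum_{j>k}C_{kj}x_j$
>
> $\qquad$Draw $\tau_k\sim p(\,\cdot\,;x_k,\ell)$
>
> $\qquad S_k\leftarrow C_{kk}+\tau_k$
>
> $\qquad h_j\leftarrow h_j+h_kC_{kj}/\tau_k$ for $j>k$
>
> $\qquad C_{ij}\leftarrow C_{ij}+C_{ki}C_{kj}/\tau_k$ for $i,j>k$
>
> **return** $\boldsymbol S$

The entries of $C$ and $\boldsymbol h$ stay nonnegative, so $\ell\ge0$ at every step. The next lemma is the identity of [11, 15, 16] in the form that we need.

**Lemma 1 (Sabot–Tarrès–Zeng Identity)** *Suppose $\boldsymbol\eta\ge\boldsymbol 0$, and let $M_{\boldsymbol x}$ be the law of the output of Algorithm 1. There is a measure $m$ on $(0,\infty)^d$, not depending on $\boldsymbol x$, such that for all $\boldsymbol x>\boldsymbol 0$,*

$$\exp\left(-\boldsymbol\eta^\top\boldsymbol x-\tfrac12\boldsymbol x^\top Q^+\boldsymbol x\right)M_{\boldsymbol x}(\mathrm d\boldsymbol s)=\Big(\prod_{k=1}^dx_ke^{-s_kx_k^2/2}\Big)\,m(\mathrm d\boldsymbol s). \tag{3}$$

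*Proof* Let $V_k=\sum_{j\ge k}h_jx_j+\frac12\sum_{i,j\ge k}C_{ij}x_ix_j$, with $\boldsymbol h$ and $C$ taken at the start of step $k$, and let $V_{k+1}$ be the same quantity one step later, with $V_{d+1}=0$. The terms of $V_k$ that contain $x_k$ are $\ell x_k+C_{kk}x_k^2/2$. Expanding the square gives

$$V_k+\frac{(\tau_kx_k-\ell)^2}{2\tau_k}=\frac{s_kx_k^2}{2}+\frac{h_k^2}{2\tau_k}+V_{k+1}.$$

Summing over $k$ shows that $e^{-V_1}$ times the joint density of $(\tau_1,\dots,\tau_d)$ equals

$$\prod_kx_ke^{-s_kx_k^2/2}\ \times\ \prod_k(2\pi\tau_k)^{-1/2}e^{-h_k^2/(2\tau_k)}.$$

Here $h_k$ and $s_k$ are functions of $\boldsymbol\tau$ that do not involve $\boldsymbol x$. Take $m$ to be the image under $\boldsymbol\tau\mapsto\boldsymbol s$ of the measure whose density is the second product. ■

### 2.3 When the Mixture Exists

**Theorem 1 (Characterization of Rayleigh Mixtures)** *Let $\boldsymbol b=\boldsymbol\infty$. The following are equivalent.*

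*(a) $\pi$ is the law of $(R_1/\sqrt{S_1},\dots,R_d/\sqrt{S_d})$, where the $R_k$ are independent standard Rayleigh variables and $\boldsymbol S>\boldsymbol 0$ is a random vector independent of them.*

*(b) Every full conditional is a univariate tail, that is, $\ell_i(\boldsymbol x)\ge0$ for all $i$ and all $\boldsymbol x>\boldsymbol 0$.*

*(c) $Q$ has no negative entry and $Q\boldsymbol a\ge\boldsymbol 0$.*

*Proof* An affine function is nonnegative on the open orthant exactly when all its coefficients are nonnegative. Hence (b) and (c) are equivalent.

Assume (c). Integrating (3) over $\boldsymbol s$ gives

$$e^{-V(\boldsymbol x)}=\int\prod_k\left(s_kx_ke^{-s_kx_k^2/2}\right)\frac{m(\mathrm d\boldsymbol s)}{s_1\cdots s_d}.$$

The $k$-th factor is the density of $R_k/\sqrt{s_k}$. Integration over $\boldsymbol x$ shows that $m(\mathrm d\boldsymbol s)/(s_1\cdots s_d)$ has finite positive mass. Normalizing it gives (a).

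Assume (a), and put $t_k=x_k^2/2$. Then

$$\frac{\pi(\boldsymbol x)}{x_1\cdots x_d}=\mathbb E\prod_kS_ke^{-S_kt_k}$$

almost everywhere, and hence for all $\boldsymbol x>\boldsymbol 0$ by continuity. Fix the coordinates other than $x_i$, and call the right side $\mathcal L(t)$, where $t=t_i$. As a Laplace transform, $\mathcal L$ extends analytically to $\operatorname{Re}t>0$, with $|\mathcal L(t)|\le\mathcal L(\operatorname{Re}t)$.

By analytic continuation of the left side, $\mathcal L(t)$ is a positive multiple of $t^{-1/2}\exp(-\ell_i\sqrt{2t}-Q_{ii}t)$. On the line $\operatorname{Re}t=1$ we have $\operatorname{Re}\sqrt{2t}=\sqrt{|t|+1}$, so this function is unbounded there if $\ell_i<0$. Therefore $\ell_i\ge0$, which is (b). ■

## 3 Simulation with the Rayleigh Mixture

### 3.1 The Algorithm

We have no direct generator for the mixing law, but we can alternate between $\boldsymbol S$ given $\boldsymbol X$ and $\boldsymbol X$ given $\boldsymbol S$.

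When $\boldsymbol b$ has finite components, (1) allows negative entries in $Q$. We handle these by expanding each factor $\exp(Q^-_{ij}x_ix_j)$ in its power series, as in the random current representation of ferromagnets [1].

**Algorithm 2: One iteration of the Rayleigh sampler from the state $\boldsymbol x$, under (1)**

> Draw $\boldsymbol S$ with Algorithm 1
>
> Draw $N_{ij}=N_{ji}\sim\mathsf{Poisson}(Q^-_{ij}x_ix_j)$ for $i<j$, independently
>
> **for** $k=1,\dots,d$, independently, **do**
>
> $\qquad\nu_k\leftarrow\sum_{j\ne k}N_{kj}$
>
> $\qquad$Draw $X_k$ from the density proportional to $x^{1+\nu_k}e^{-S_kx^2/2}$ on $(0,w_k)$
>
> **return** $\boldsymbol X$

In general, $X_k^2$ is a truncated gamma variate. If $Q^-=0$, then every $\nu_k$ vanishes and inversion gives

$$X_k=\sqrt{-\frac2{S_k}\ln\left(1-U_k\big(1-e^{-S_kw_k^2/2}\big)\right)},\qquad U_k\sim\mathsf U(0,1).$$

In that case an iteration uses a fixed number of random variates and $\mathcal O(d^3)$ elementary operations. It has no rejection loop and never evaluates the normal distribution function.

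Write $W=(\boldsymbol S,\boldsymbol N)$. If the input has law $\pi$, then by (3) the joint law of the input and $W$ is proportional to

$$\prod_kx_k^{1+\nu_k}e^{-s_kx_k^2/2}\ \prod_{i<j}\frac{(Q^-_{ij})^{N_{ij}}}{N_{ij}!}\ m(\mathrm d\boldsymbol s)\,\mathrm d\boldsymbol x,\qquad\boldsymbol 0<\boldsymbol x<\boldsymbol w. \tag{4}$$

The final loop draws from the conditional law of $\boldsymbol X$ given $W$ under (4). Algorithm 2 is therefore a two-block Gibbs sampler, and its kernel $P_{\mathrm R}$ is reversible with respect to $\pi$.

### 3.2 Efficiency

Let $\rho$ be the norm of $P_{\mathrm R}$ on the mean-zero functions in $L^2(\pi)$. The spectral gap is $1-\rho$.

**Theorem 2 (Universal Spectral Gap)** *If (1) holds, then $\rho\le8/9$. If in addition $\boldsymbol b=\boldsymbol\infty$, then*

$$0.8472\ldots=\frac{\Gamma(3/4)^2}{\Gamma(1/2)}\ \le\ \rho\ \le\ \frac89=0.8888\ldots$$

The proof matches a weighted Poincaré inequality for $\pi$ against the Fisher information that $W$ carries about $\boldsymbol X$. Weighted inequalities of this kind on the orthant, and the use of square-root coordinates, are due to Klartag [8]; see also [10]. For additive Gaussian noise, bounds on maximal correlation through a Poincaré constant appear in [9].

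*Proof* Let $(\boldsymbol X,W)$ have the law (4), and let $Kf=\mathbb E[f(\boldsymbol X)\mid W]$. Then $P_{\mathrm R}=K^*K$, so on mean-zero functions $\rho=\|K\|^2=\|K^*\|^2$ (see [12]). Bounded functions are dense in $L^2$. It therefore suffices to show that for every bounded $f$, the function $g(\boldsymbol x)=\mathbb E[f(W)\mid\boldsymbol X=\boldsymbol x]$ satisfies

$$\operatorname{Var}g(\boldsymbol X)\le\tfrac89\operatorname{Var}f(W). \tag{5}$$

By (4), the conditional laws of $W$ form an exponential family whose normalizing constant is finite for all $\boldsymbol x>\boldsymbol 0$. Thus $g$ is smooth, and we may differentiate under the integral. Put $G_i=x_i\partial_iV(\boldsymbol x)$. By (2),

$$G_i\ \ge\ x_i(Q^-\boldsymbol x)_i\ \ge\ 0. \tag{6}$$

First, we bound the variance of $g$. The Brascamp–Lieb inequality [3, 6] concerns a density proportional to $e^{-U}$ on an open convex set, with $U$ twice continuously differentiable and $\nabla^2U$ positive definite. It states that $\operatorname{Var}g\le\mathbb E[\nabla g^\top(\nabla^2U)^{-1}\nabla g]$ for bounded smooth $g$.

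In the coordinates $z_i=\sqrt{x_i}$, the domain is still a box and $U(\boldsymbol z)=V(z_1^2,\dots,z_d^2)-\sum_i\ln z_i$. Since $Q$ is positive definite,

$$\nabla^2U=4\,(z_iQ_{ij}z_j)_{i,j}+\operatorname{diag}\left(2\partial_iV+\frac1{x_i}\right)\ \succeq\ \operatorname{diag}\left(\frac{1+2G_i}{x_i}\right).$$

Using $\partial g/\partial z_i=2z_i\partial_ig$, we obtain

$$\operatorname{Var}g(\boldsymbol X)\le\mathbb E\sum_i\frac{4(X_i\partial_ig)^2}{1+2G_i}. \tag{7}$$

Second, we bound the gradient of $g$. Differentiating the conditional law given by (4) yields

$$x_i\partial_ig(\boldsymbol x)=\operatorname{Cov}(f(W),\xi_i\mid\boldsymbol x),\qquad\xi_i=\nu_i-x_i^2S_i.$$

By (3), the Laplace transform of $m$ at the point $(x_k^2/2)_k$ is $\exp(-\boldsymbol\eta^\top\boldsymbol x-\frac12\boldsymbol x^\top Q^+\boldsymbol x)/\prod_kx_k$. Applying the operators $-x_i^{-1}\partial_i$ once and then twice to its logarithm gives

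$$\mathbb E[S_i\mid\boldsymbol x]=\frac{\eta_i+(Q^+\boldsymbol x)_i}{x_i}+\frac1{x_i^2},$$

$$\operatorname{Cov}(x_i^2S_i,x_j^2S_j\mid\boldsymbol x)=\delta_{ij}\big(2+x_i\eta_i+x_i(Q^+\boldsymbol x)_i\big)-x_iQ^+_{ij}x_j.$$

Given $\boldsymbol x$, the Poisson counts are independent of $\boldsymbol S$, and

$$\operatorname{Cov}(\nu_i,\nu_j\mid\boldsymbol x)=\delta_{ij}\,x_i(Q^-\boldsymbol x)_i+x_iQ^-_{ij}x_j.$$

Adding the last two displays, and using (6) and the positive definiteness of $Q$, we find

$$\operatorname{Cov}(\boldsymbol\xi\mid\boldsymbol x)=\operatorname{diag}\big(2+G_i+2x_i(Q^-\boldsymbol x)_i\big)-(x_iQ_{ij}x_j)_{i,j}\ \preceq\ \Lambda:=\operatorname{diag}(2+4G_i).$$

Let $\boldsymbol v=(x_i\partial_ig)_i$. By the Cauchy–Schwarz inequality,

$$\boldsymbol v^\top\Lambda^{-1}\boldsymbol v=\operatorname{Cov}(f(W),\boldsymbol v^\top\Lambda^{-1}\boldsymbol\xi\mid\boldsymbol x)\le\left(\operatorname{Var}(f(W)\mid\boldsymbol x)\ \boldsymbol v^\top\Lambda^{-1}\boldsymbol v\right)^{1/2}.$$

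Hence $\boldsymbol v^\top\Lambda^{-1}\boldsymbol v\le\operatorname{Var}(f(W)\mid\boldsymbol x)$. The sum in (7) equals $8\,\boldsymbol v^\top\Lambda^{-1}\boldsymbol v$, so

$$\operatorname{Var}g(\boldsymbol X)\le8\,\mathbb E\operatorname{Var}(f(W)\mid\boldsymbol X)=8\operatorname{Var}f(W)-8\operatorname{Var}g(\boldsymbol X).$$

This proves (5).

Finally, let $\boldsymbol b=\boldsymbol\infty$. Then $Q^-=0$, and $S_1X_1^2/2$ is a unit exponential independent of $\boldsymbol S$. Take $f(\boldsymbol x)=x_1^{-2q}$ with $0<q<1/4$. The moments of the exponential law give

$$(Kf)^2=\kappa_q\,\mathbb E[f^2\mid\boldsymbol S],\qquad\kappa_q=\frac{\Gamma(1-q)^2}{\Gamma(1-2q)},$$

and therefore

$$\rho\ \ge\ \frac{\kappa_q\,\mathbb Ef^2-(\mathbb Ef)^2}{\mathbb Ef^2-(\mathbb Ef)^2}.$$

The density of $X_1$ is nonincreasing and has a finite positive limit at zero. As $q\uparrow1/4$, it follows that $\mathbb Ef^2\to\infty$ while $\mathbb Ef$ stays bounded. Hence $\rho\ge\kappa_{1/4}$. ■

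In particular, on a monotone tail the average of any $f\in L^2(\pi)$ over $n$ stationary iterations has variance at most

$$\frac{1+\rho}{1-\rho}\,\frac{\operatorname{Var}f}{n}\le\frac{17\operatorname{Var}f}{n}.$$

## 4 Simulation with a Univariate Tail Generator

### 4.1 Entropy Contraction

Condition (1) also governs the random-scan Gibbs sampler. Its kernel $P_{\mathrm G}$ picks a coordinate uniformly at random and redraws it from its full conditional. By Sect. 2.1, an update takes $\mathcal O(d)$ operations and one draw from a univariate normal tail, for which the generators compared in [5] are available.

**Theorem 3 (Universal Entropy Contraction)** *If (1) holds, then for every probability measure $\mu$ on the box,*

$$D(\mu P_{\mathrm G}\|\pi)\le\left(1-\frac2{9d}\right)D(\mu\|\pi).$$

We follow the scheme of [2], which shortens a triangular transport map one coordinate at a time. There, the displacement is controlled by strong convexity. Here we use the signs in (1) and the Jacobian part of the entropy; the Jacobian part is put to a related use in [7].

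*Proof* Assume $D(\mu\|\pi)<\infty$. Let $\mu_{-i}$ and $\pi_{-i}$ be the marginals that omit coordinate $i$. After that coordinate is redrawn, the relative entropy is $D(\mu_{-i}\|\pi_{-i})$. By convexity, it is enough to prove

$$\sum_iD(\mu_{-i}\|\pi_{-i})\le\left(d-\tfrac29\right)D(\mu\|\pi). \tag{8}$$

We may assume that the box is bounded and that $\mu$ has a smooth, strictly positive density on its closure. To see this, make three successive approximations:

- Condition both measures on the box with sides $\min(w_i,n)$. This preserves (1).
- Clip $\mathrm d\mu/\mathrm d\pi$ to $[1/n,n]$ and renormalize.
- Approximate the clipped density, boundedly and almost everywhere, by smooth positive densities.

In each case the measures converge in total variation, the right side of (8) converges by dominated convergence, and the left side is lower semicontinuous.

First, we express the entropy through a transport map. Call a smooth map $F$ of the box *triangular* if $F_i$ depends only on $x_1,\dots,x_i$, has $\partial_iF_i>0$, and equals $x_i$ when $x_i\in\{0,w_i\}$. Such a map is a bijection of the box with Jacobian $\prod_i\partial_iF_i$. From now on, expectations are over $\boldsymbol x\sim\pi$. Integration by parts gives

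$$\mathbb E[u\,\partial_iV]=\mathbb E[\partial_iu] \tag{9}$$

for every Lipschitz $u$ that vanishes when $x_i\in\{0,w_i\}$.

Put $\omega(z)=z-1-\ln z$, and write $F_\#\pi$ for the image of $\pi$ under $F$. A change of variables, the exact Taylor expansion of $V$, and (9) with $u=F_i-x_i$ give

$$\begin{aligned}D(F_\#\pi\|\pi)&=\mathbb E\Big[V(F)-V(\boldsymbol x)-\sum_i\ln\partial_iF_i\Big]\\&=\tfrac12\,\mathbb E\big[(F-\boldsymbol x)^\top Q(F-\boldsymbol x)\big]+\sum_i\mathbb E\,\omega(\partial_iF_i).\end{aligned} \tag{10}$$

Let $T$ be the Knothe–Rosenblatt map from $\pi$ to $\mu$, obtained by matching successive conditional distribution functions. It is triangular. Put $\boldsymbol\Delta=T-\boldsymbol x$ and $T_i'=\partial_iT_i$, and define

$$A=\tfrac12\,\mathbb E[\boldsymbol\Delta^\top Q\boldsymbol\Delta],\qquad J_-=\sum_i\mathbb E[\omega(T_i');\,T_i'<1],\qquad J_+=\sum_i\mathbb E[\omega(T_i');\,T_i'>1].$$

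By (10), $D(\mu\|\pi)=A+J_-+J_+$.

Second, we prove the estimate that replaces the condition number:

$$B:=\tfrac12\sum_iQ_{ii}\,\mathbb E\Delta_i^2\ \le\ 2A+3J_-+J_+. \tag{11}$$

Write $\boldsymbol\Delta=\boldsymbol p-\boldsymbol q$, where $\boldsymbol p$ and $\boldsymbol q$ are the componentwise positive and negative parts. Since $\omega(z)=\int_1^z(1-1/y)\,\mathrm dy$, we have $2\omega(z)\ge(z-1)^2/\max(1,z)$. With $r=q_i/x_i\ge0$,

$$\partial_i\left(\frac{q_i^2}{x_i}\right)=2r(1-T_i')-r^2\le(1-T_i')_+^2\le2\omega(T_i')\,\mathbb I\{T_i'<1\}.$$

Likewise, with $r=p_i/T_i\ge0$,

$$\partial_i\left(\frac{p_i^2}{T_i}\right)=2r(T_i'-1)-r^2T_i'\le\frac{(T_i'-1)_+^2}{T_i'}\le2\omega(T_i')\,\mathbb I\{T_i'>1\}.$$

The ratio $T_i/x_i$ is smooth and positive on the closed box. Hence both $q_i^2/x_i$ and $p_i^2/T_i$ are Lipschitz. They vanish when $x_i\in\{0,w_i\}$, so (9) applies to them.

For a symmetric matrix $C$ with nonnegative entries and any $\boldsymbol y>\boldsymbol 0$, the inequality $2v_iv_j\le v_i^2y_j/y_i+v_j^2y_i/y_j$ gives

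$$\boldsymbol v^\top C\boldsymbol v\le\sum_iv_i^2\,\frac{(C\boldsymbol y)_i}{y_i}.$$

Apply this with $(C,\boldsymbol y)=(Q^+,\boldsymbol x)$ and with $(C,\boldsymbol y)=(Q^-,T)$. By (2) and $T\le\boldsymbol w$, both $(Q^+\boldsymbol x)_i$ and $(Q^-T)_i$ are at most $\partial_iV(\boldsymbol x)$. Therefore

$$\begin{aligned}\mathbb E[\boldsymbol q^\top Q^+\boldsymbol q]&\le\sum_i\mathbb E\Big[\frac{q_i^2}{x_i}\,\partial_iV\Big]\le2J_-,\\ \mathbb E[\boldsymbol p^\top Q^-\boldsymbol p]&\le\sum_i\mathbb E\Big[\frac{p_i^2}{T_i}\,\partial_iV\Big]\le2J_+.\end{aligned} \tag{12}$$

Since $\boldsymbol p=\boldsymbol\Delta+\boldsymbol q$, $\boldsymbol q\ge\boldsymbol 0$, and $Q$ is positive definite,

$$\boldsymbol p^\top Q\boldsymbol p\le2\boldsymbol\Delta^\top Q\boldsymbol\Delta+2\boldsymbol q^\top Q\boldsymbol q\le2\boldsymbol\Delta^\top Q\boldsymbol\Delta+2\boldsymbol q^\top Q^+\boldsymbol q.$$

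Using $Q^+=Q+Q^-$, we deduce that

$$\sum_iQ_{ii}\Delta_i^2\le\boldsymbol p^\top Q^+\boldsymbol p+\boldsymbol q^\top Q^+\boldsymbol q\le2\boldsymbol\Delta^\top Q\boldsymbol\Delta+3\boldsymbol q^\top Q^+\boldsymbol q+\boldsymbol p^\top Q^-\boldsymbol p.$$

Taking expectations and using (12) proves (11).

Third, fix $t\in(0,1)$ and let $F^{(i)}=T-t\Delta_i\boldsymbol e_i$, where $\boldsymbol e_i$ is the $i$-th unit vector. This map is triangular and agrees with $T$ in every component other than $i$. Thus $F^{(i)}_\#\pi$ has the marginal $\mu_{-i}$, and

$$D(\mu_{-i}\|\pi_{-i})\le D(F^{(i)}_\#\pi\|\pi).$$

We evaluate the right side with (10) and sum over $i$. The quadratic terms add up to $dA-2tA+t^2B$.

For the other terms, note that $\omega(1+(1-t)(z-1))\le(1-t)\,\omega(z)$ by convexity. When $z<1$ the factor improves to $(1-t)^2$, because $\omega(1-y)=\sum_{k\ge2}y^k/k$. Hence, by (11),

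$$\begin{aligned}d\,D(\mu\|\pi)-\sum_iD(\mu_{-i}\|\pi_{-i})&\ge2tA+(2t-t^2)J_-+tJ_+-t^2B\\&\ge(2t-2t^2)A+(2t-4t^2)J_-+(t-t^2)J_+.\end{aligned}$$

At $t=1/3$ the three coefficients are $4/9$, $2/9$, and $2/9$. This proves (8). ■

The order $1/d$ is the best possible in every instance. Let $\mu$ be $\pi$ conditioned on an event of probability $\delta$ that involves only $X_1$. Then $D(\mu\|\pi)=\ln(1/\delta)$. After one update the event still has probability at least $1-1/d$, so $D(\mu P_{\mathrm G}\|\pi)\ge(1-1/d)\ln(1/\delta)-\ln2$.

The condition $Q\boldsymbol a\ge\boldsymbol 0$ alone would not give a universal rate. Take $d=2$, $\boldsymbol a=\boldsymbol 0$, $\boldsymbol b=\boldsymbol\infty$, unit variances, and correlation $r\uparrow1$. The variance of $X_1+X_2$ stays bounded away from zero, while its mean square change in one stationary update is at most $2(1-r^2)$. The spectral gap therefore tends to zero, and so does the rate of entropy contraction.

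### 4.2 Starting the Chains

Let $\boldsymbol x^*$ maximize the concave function $\sum_k\ln x_k-V(\boldsymbol x)$ over $\boldsymbol 0<\boldsymbol x\le\boldsymbol w$. For $\boldsymbol w=\boldsymbol\infty$, this is the program that selects the exponential rates in [5, Eq. (8.13)], with every coordinate treated as active. Let $\mu_0$ be the uniform law on $[\boldsymbol 0,\boldsymbol x^*]$.

**Corollary 1 (Convergence from an Explicit Start)** *If (1) holds, then for all $n\ge0$,*

$$\|\mu_0P_{\mathrm R}^n-\pi\|_{\mathrm{TV}}\le\tfrac12e^{d/2}(8/9)^n,\qquad\|\mu_0P_{\mathrm G}^n-\pi\|_{\mathrm{TV}}\le\sqrt{d/2}\ e^{-n/(9d)}.$$

*Proof* Put $\theta_k=\partial_kV(\boldsymbol x^*)\ge0$. Optimality gives $\theta_kx_k^*=1$ if $x_k^*<w_k$, and $\theta_kx_k^*\le1$ if $x_k^*=w_k$. In both cases,

$$\int_0^{w_k}e^{-\theta_k(x-x_k^*)}\,\mathrm dx\le e\,x_k^*.$$

Since $V$ lies above its tangent plane at $\boldsymbol x^*$, the normalizing constant of $\pi$ is at most $e^{d-V(\boldsymbol x^*)}\prod_kx_k^*$. By (2), $V\le V(\boldsymbol x^*)$ on $[\boldsymbol 0,\boldsymbol x^*]$. Hence $\mathrm d\mu_0/\mathrm d\pi\le e^d$.

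The initial chi-square divergence is thus at most $e^d$, and the initial relative entropy is at most $d$. The first bound follows from Theorem 2 and the Cauchy–Schwarz inequality. The second follows from Theorem 3 and Pinsker's inequality. ■

### 4.3 Unbounded Tails with Arbitrary Covariance

If $Q$ has negative entries, the region $[\boldsymbol a,\boldsymbol\infty)$ violates (1). Far enough along a Savage ray, however, nearly all of its mass lies in a box that satisfies (1).

**Corollary 2 (Depth Needed for Arbitrary Covariance)** *Let $\Sigma$ be any positive definite matrix, let $\boldsymbol a=\gamma\Sigma\boldsymbol c$ with $\gamma>0$ and $\boldsymbol c>\boldsymbol 0$, and let $0<\epsilon<1$. Put $L=\ln(2d/\epsilon)$ and suppose that*

$$\gamma^2\ \ge\ 4L\max_i\sum_j\frac{Q^-_{ij}}{c_ic_j}. \tag{13}$$

*Run the Gibbs sampler from $\mu_0$ on the box with sides $w_i=2L/(\gamma c_i)$. After $n\ge\frac92\,d\ln(2d/\epsilon^2)$ updates, the law of $\boldsymbol a+\boldsymbol X$ is within total variation distance $\epsilon$ of the law of $\boldsymbol Y$ given $\boldsymbol Y\ge\boldsymbol a$.*

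*Proof* Here $\boldsymbol\eta=\gamma\boldsymbol c$, and (13) is exactly (1) for this box. By Corollary 1, the chain ends within $\epsilon/2$ of its stationary law. It remains to show that the box carries a fraction at least $1-\epsilon/2$ of the integral of $e^{-V}$ over the orthant.

On the box, $\partial_iV\ge\eta_i-(Q^-\boldsymbol w)_i\ge\eta_i/2$. For $I\subseteq\{1,\dots,d\}$, let $Z_I$ be the integral of $e^{-V}$ over the part of the orthant where $x_i>w_i$ exactly for $i\in I$. Let $H_I$ be the integral of $e^{-V}$ over the face of the box where $x_i=w_i$ for $i\in I$.

By convexity, $V$ grows at rate at least $\eta_i/2$ in each coordinate $i\in I$ as we move outward from this face. It decreases at least at the same rate as we move inward. Since $\eta_iw_i/2=L$, this gives

$$Z_I\le H_I\prod_{i\in I}\frac2{\eta_i},\qquad Z_\emptyset\ge H_I\prod_{i\in I}\frac{2(e^L-1)}{\eta_i}.$$

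Thus $Z_I\le Z_\emptyset\,(e^L-1)^{-|I|}$, and $\sum_IZ_I\le Z_\emptyset\,(1-e^{-L})^{-d}$. The fraction carried by the box is at least $1-de^{-L}=1-\epsilon/2$. ■

The depth in (13) does not involve the positive entries of $Q$. When the sums in (13) are bounded, it is of order $\sqrt{\ln(d/\epsilon)}$.

## 5 Conclusion

The Rayleigh law does have a multivariate role. The overshoot of a normal vector above a threshold is a scale mixture of independent Rayleigh variables exactly when all its full conditionals are univariate tails.

On these tails, and on all boxes that satisfy (1), the mixture gives a sampler with spectral gap at least $1/9$. Under the same condition, the Gibbs sampler contracts entropy at the optimal order $1/d$, with no dependence on the condition number.

The bounds for the Gibbs sampler give the lower arithmetic cost, since $d$ updates take $\mathcal O(d^2)$ operations and $d$ univariate draws. The Rayleigh sampler is attractive when $Q^-=0$ and one wants a fixed number of variates per iteration, or conditionally independent coordinates for conditional Monte Carlo. We have not timed either method. The exact value of $\rho$ within the bounds of Theorem 2 remains open.
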